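\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Abundance estimation without recaptures\\ in spatial removal surveys with detection times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A falling catch in a removal survey may reflect depletion, declining activity, or the early loss of the most catchable animals. We show that competition among traps can separate these explanations when the population is closed and the capture hazard is an unknown function of time multiplied by an unknown animal--trap term. First, with Poisson activity centers and a grid of at least $2\times3$ single-catch traps that is reset at least once, the data identify the density surface, the decreasing detection function and the time variation, all nonparametrically. Second, when $K$ single-catch traps are placed at random in a square of area proportional to $K$, the order of captures on one occasion gives a uniformly consistent estimator of abundance. Animal locations, home ranges and catchabilities need only satisfy bounds. With equal catchabilities the relative error is $K^{-1/2}$ up to logarithms, which is optimal. With unequal catchabilities no polynomial rate is possible. Third, on a regular grid with two traps per station and overlapping home ranges, trap closure gives the rate $K^{-1/2}$ up to logarithms and up to a bias that vanishes when animals are equally exposed to the grid. With multi-catch traps on that grid, no uniformly consistent estimator exists.
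\end{abstract}

\section{Introduction}

Removal surveys estimate abundance without marking animals. The classical method \citep{zippin} reads abundance from the speed at which the catch declines, and its extensions to traps that fill up \citep{good,liuyip} rest on the same idea. The decline is ambiguous, however. A small population that is being exhausted can look like a large one that is becoming less active, and differences among animals add a further decline. These difficulties are familiar from the closed-population models of \citet{otis}.

Spatial surveys raise one more question, namely how large an area the traps draw on. Spatial capture-recapture answers it by following animals from one trap to another, and \citet{efford} concluded that removal data, having no recaptures, carry no information on the scale of movement. \citet{baer} recently challenged this view. They derived the likelihood of a spatial removal survey with single-catch traps and known capture times. They also showed that a fixed abundance $N$ is identified, because the capture intensity drops by the factor $(N-1)/N$ at the first capture. They left open whether detection, density and time variation can be told apart. Moreover, a drop of relative size $1/N$ in the law of the data does not show that one survey can estimate $N$ accurately.

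Other methods avoid recaptures by adding assumptions or data. Trapping webs require certain capture at the center of the web \citep{anderson}, and index-removal methods require an abundance index that is comparable over time \citep{eberhardt}. \citet{chandler} use repeated detections of unmarked animals under a spatial model. \citet{huynh} leaves detection times nonparametric, and uses repeated visits to independent sites with identically distributed Poisson abundances.

Here we settle the identification question for Poisson populations whose hazards factor into a time term and a spatial term. We then show that a single large survey can estimate abundance. The idea is that two traps compete for exactly those animals that could have been caught in both. The catch that one trap takes away from another therefore measures the recaptures that the survey never sees. To observe this loss we need chance variation in which traps are active. Random placement supplies it, and so does the closing of single-catch traps. To our knowledge, the resulting estimator for random placement is the first removal estimator proved consistent with time variation, animal locations, home-range shapes and individual catchabilities all unspecified, subject only to the bounds in Assumptions~\ref{a:pop} and~\ref{a:random}.

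Section~\ref{s:meth} gives the identification theorem, the estimators for random and regular layouts, and lower bounds. Section~\ref{s:ex} treats half-normal hazards, and Section~\ref{s:disc} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{s:meth}

\subsection{Setup}

A finite closed population is exposed to traps $k=1,\dots,K$ at positions $x_k\in\mathbb R^2$. The survey has $M$ occasions with endpoints $0=\tau_0<\dots<\tau_M=\tau$. All traps are open at the start of each occasion. A capture removes the animal and closes the trap until the next occasion. Thus the at-risk process $Y_{ik}(t)$ equals one when, just before $t$, animal $i$ is uncaught and trap $k$ is open. We observe only the time and trap of each capture.

\begin{asp}\label{a:mult}
Given nonnegative hazards $h_{ik}$, captures form a multivariate counting process in which animal $i$ is caught at trap $k$ with intensity $Y_{ik}(t)\lambda(t)h_{ik}$. The function $\lambda$ is positive and integrable.
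\end{asp}

\noindent This is the multiplicative intensity model of \citet{baer} with a time effect common to all animals and traps. We write $\Lambda(t)=\int_0^t\lambda$, $h_{i\bullet}=\sum_kh_{ik}$ and $h_{\bullet k}=\sum_ih_{ik}$. The function $\lambda$ is unknown and need not be smooth. We use $[x^n]f$ for the coefficient of $x^n$ in the Taylor series of $f$ at zero, and $\|X\|_q=(\E|X|^q)^{1/q}$.

\subsection{Identification}

We begin with a fixed array and the usual Poisson population. A constant can be moved between $\lambda$ and the hazards, so in this subsection we set $\Lambda(\tau)=1$.

\begin{asp}\label{a:pois}
The vectors $(h_{i1},\dots,h_{iK})$ form a Poisson process with a finite mean measure $\nu$ on a bounded subset of $[0,\infty)^K\setminus\{0\}$, and $\int h_k\,\nu(\d h)>0$ for each $k$.
\end{asp}

\noindent This allows arbitrary differences among animals. The next assumption specializes it to the standard spatial model, with no parametric forms.

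\begin{asp}\label{a:dist}
$h_{ik}=g(\|s_i-x_k\|)$, where $g$ is positive, continuous and strictly decreasing. The activity centers $s_i$ are Poisson with an integrable density $D$. This density is positive on a bounded connected open habitat $\cE$ containing the traps, and zero elsewhere. Three distinct trap positions lie on a line and a fourth lies off it.
\end{asp}

\begin{thm}\label{t:id}
Suppose that $M\ge2$.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:mult} and~\ref{a:pois}, the law of the removal data determines $\Lambda$ and $\nu$, and hence the expected abundance.
\item[(ii)] If Assumption~\ref{a:dist} also holds, the law determines $D$ almost everywhere and $g$ at every distance between a trap and a point of the habitat. The habitat need not be known.
\end{enumerate}
\end{thm}

The pair $(\Lambda,\nu)$ determines the law of a proximity-detector survey with the same hazards. Removal data therefore identify everything that such a survey would identify. The reason is that a trap's exposure stops accumulating while the trap is closed. Different histories then reach the same exposure by way of different calendar times, which separates activity from depletion. This step is in the spirit of multiple-spell identification for duration models \citep{honore}.

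\subsection{Capture order}\label{s:order}

We now turn to estimation from one survey. We drop Assumptions~\ref{a:pois} and~\ref{a:dist} and treat the population as fixed. Our estimators use only the first occasion, and only the order of its captures. Let $R_k=m/K$ if trap $k$ makes the $m$th capture of that occasion, and let $R_k=\infty$ if it makes none.

For the analysis, measure time by $u=\Lambda(t)$ and imagine the first occasion continuing indefinitely. Let $T_k$ be the closing time of trap $k$ and $f_k(u)$ its subdensity. For $j\ne k$ and $u,v\ge0$, let $p_{jk}(u,v)$ be the joint subdensity of $T_j=u$ and $T_k=u+v$. Define
\[
F(u)=\frac1K\sum_k\Pr(T_k\le u),\qquad G=F^{-1},\qquad \rho=F'(0)=\frac1K\sum_{i,k}h_{ik}.
\]
The rank $R_k$ estimates $F(T_k)$. For trap weights $z_k$ and symmetric pair weights $\omega_{jk}$, the weighted capture densities on the scale of $F$ are
\begin{align*}
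f^z(x)&=\frac1K\sum_kz_k\,f_k\{G(x)\}\,G'(x),\\
p^\omega(x,y)&=\frac1K\sum_{j\ne k}\omega_{jk}\,p_{jk}\{G(x),G(x+y)-G(x)\}\,G'(x)G'(x+y).
\end{align*}

We estimate their Taylor coefficients at zero. Let $P_s(y)=\sum_{q=0}^s(-1)^q\binom sq\binom{s+q}qy^q$ be the Legendre polynomials on $[0,1]$, and let $d=\lceil\log_2K\rceil$. For a window $b>0$ put
\[
w_n(x)=b^{-n-1}\Bigl(1-\frac xb\Bigr)\sum_{s=0}^d(2s+1)\Bigl\{\sum_{q=0}^n[y^q]P_s\Bigr\}P_s\Bigl(\frac xb\Bigr),\qquad 0\le x\le b,
\]
and $w_n=0$ on $(b,\infty]$. Our statistics are
\[
S_n(z)=\frac1K\sum_kz_kw_n(R_k),\qquad
S_{nn'}(\omega)=\frac1K\sum_{j,k:\,R_j<R_k}\omega_{jk}\,w_n(R_j)\,w_{n'}(R_k-R_j).
\]

\begin{lem}\label{l:rank}
Let Assumption~\ref{a:mult} hold with all $h_{i\bullet},h_{\bullet k}\le B$, and let $0<b\le\rho\min\{1/(50B),\Lambda(\tau_1)/5\}$. Let the weights be nonrandom, with $|z_j|\le\Delta$ and $\sum_{k\ne j}|\omega_{jk}|\le\Delta$ for every $j$. There is an absolute constant $C$ such that, for $0\le n,n'<d$,
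\begin{align*}
\bigl\|S_n(z)-[x^n]f^z\bigr\|_2&\le\Delta(d/b)^{C(n+1)}K^{-1/2},\\
\bigl\|S_{nn'}(\omega)-[x^ny^{n'}]p^\omega\bigr\|_2&\le\Delta(d/b)^{C(n+n'+1)}K^{-1/2}.
\end{align*}
\end{lem}

\noindent The lemma allows for the dependence among animals that single-catch traps create. The rate is nearly parametric because the densities are analytic on the scale of $F$, however rough $\lambda$ may be.

\subsection{Randomly placed traps}

Let $\cS=[0,L)^2$ for an integer $L$, and divide the plane into unit cells. Animal $i$ has a center $s_i\in\mathbb R^2$ and its own measurable hazard surface $h_i(\cdot)$, so that $h_{ik}=h_i(x_k)$. The target $N$ is the number of centers in $\cS$. Animals centered outside $\cS$ may also be caught. Fix a constant $A\ge8$.

\begin{asp}\label{a:pop}
Each cell contains at most $A$ centers, $0\le h_i(x)\le Ae^{-\|x-s_i\|/A}$, $N\ge L^2/A$, and $\Lambda(\tau_1)\ge1/A$.
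\end{asp}

\noindent The centers may be clustered or territorial, and home ranges may differ in size and shape. Effort per unit area does not grow with $L$, so most animals may remain uncaught.

\begin{asp}\label{a:random}
The $K=L^2$ traps are placed independently and uniformly in $\cS$. Every animal has catchability $a_i:=\int_{\mathbb R^2}h_i(x)\,\d x\ge1/A$.
\end{asp}

\noindent Having one trap per unit area only fixes the unit of length. From here on, $b=(\log K)^{-2}$ and $r=(\log K)^2$. The positive constants $c$ and $C$ depend only on $A$, and $K$ exceeds a threshold depending only on $A$. All error bounds are uniform over the populations and functions $\lambda$ that the assumptions allow.

Let $\pi(x)$ be the fraction of $\cS$ within distance $r$ of $x$. For $n\ge1$ define
\[
z_k^{(n)}=\sum_{l_1,\dots,l_n}\ \prod_{q=1}^n\bigl[I\{\|x_{l_q}-x_k\|\le r\}-\pi(x_k)\bigr],\qquad
\widehat\theta_n=(-1)^nS_n(z^{(n)}),
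\]
where the sum is over ordered tuples of distinct traps other than $k$. Set $\widehat\theta_0=1$. Thus $z_k^{(1)}$ is the number of neighbors of trap $k$ minus its conditional expectation. The statistic $\widehat\theta_1$ measures how much faster the catch declines at crowded traps. With $\gamma=7A^5$, define
\[
\widehat N_m=K\sum_{n=0}^{m-1}(-1)^n\binom m{n+1}\gamma^{-n-1}\,\widehat\theta_n.
\]

\begin{thm}\label{t:random}
Suppose that Assumptions~\ref{a:mult}, \ref{a:pop} and~\ref{a:random} hold, and put
\[
\theta_n=K^n\sum_{s_i\in\cS}a_i^{n+1}\Big/\Bigl(\sum_{s_i\in\cS}a_i\Bigr)^{n+1}.
\]
\begin{enumerate}
\item[(i)] For $1\le n\le\log K$, we have $\|\widehat\theta_n-\theta_n\|_2\le(\log K)^{Cn}K^{-1/2}$.
\item[(ii)] If the $a_i$ share a common unknown value, then $\widehat N=K/\widehat\theta_1$ satisfies
\[
\widehat N/N=1+O_p\{(\log K)^CK^{-1/2}\}.
\]
\item[(iii)] For arbitrary $a_i$ and $1\le m\le\log K$,
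\[
\|\widehat N_m/N-1\|_2\le e^{-m/\gamma^2}+(\log K)^{Cm}K^{-1/2}.
\]
Hence $\widehat N_m$ is uniformly consistent if $m\to\infty$ and $m=o(\log K/\log\log K)$. A suitable $m$ gives an error of at most $\exp(-c\log K/\log\log K)$.
\end{enumerate}
\end{thm}

Part (ii) covers every common detection function $g$ that satisfies the bounds, and the estimator does not involve $g$. To see why it works, note that to first order in $u$, adding a trap at $y$ lowers the capture rate at $x$ by $u\sum_ih_i(x)h_i(y)$. This is also the first-order rate at which a proximity detector at $x$ would redetect animals seen at $y$. Its integral over $x$ and $y$ is $u\sum_ia_i^2$, while the initial catch rate gives $\sum_ia_i$. So $\widehat N$ is a Lincoln--Petersen estimator with lost captures in the role of recaptures. Time variation cancels because it acts equally on crowded and isolated traps.

The contrast $z^{(1)}$ resembles estimators of indirect effects under interference \citep{hu}. The step from moments to a count in (iii) is the polynomial method used for unseen species \citep{wuyang}. The new point is that all these moments can be obtained without identifying any animal.

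\subsection{Regular grids}

On a regular grid all interior traps have the same number of neighbors, so the preceding contrast disappears. Closure provides a replacement. Once trap $j$ closes it stops competing with trap $k$, and this puts a kink in the joint density of their closing times along the diagonal.

\begin{lem}\label{l:kink}
Under Assumption~\ref{a:mult}, for $\rho>0$ and symmetric $\omega$,
\begin{align*}
p^\omega(0,0)&=\frac1{K\rho^2}\sum_{j\ne k}\omega_{jk}\sum_{i\ne i'}h_{ij}h_{i'k},\\
\bigl(\partial_y-\tfrac12\partial_x\bigr)p^\omega(0,0)&=\frac1{K\rho^3}\sum_{j\ne k}\omega_{jk}\sum_{i\ne i'}h_{ij}h_{i'j}h_{i'k}.
\end{align*}
\end{lem}

\noindent The curvature of the unknown clock cancels from the second formula. The use of event timing to separate interaction from shared heterogeneity goes back at least to \citet{abbring}. Here, summing the second formula over $k$ produces the total hazard of animal $i'$, weighted by $h_{ij}h_{i'j}$. The first formula measures the total of those weights if a second trap stands beside trap $j$.

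\begin{asp}\label{a:grid}
Two traps stand at the center of each cell of $\cS$, so that $K=2L^2$. Every animal has grid exposure
\[
\bar a_i:=2\sum_{x\in(\mathbb Z+1/2)^2}h_i(x)\in[a_-,a_+],\qquad a_-\ge1/A.
\]
Home ranges overlap, in the sense that $Q:=\sum_k\sum_{i\ne i'}h_{ik}h_{i'k}\ge K/A$.
\end{asp}

For $j\ne k$ put $\omega^0_{jk}=I\{x_j=x_k\}$ and $\omega^1_{jk}=\omega^0_{jk}+I\{\|x_j-x_k\|\le r\}$, and define
\[
\widehat N_{\rm grid}=\frac{K\,S_{00}(\omega^0)}{S_{01}(\omega^1)-\tfrac12S_{10}(\omega^1)}.
\]
Here and in Theorem~\ref{t:random}(ii), the estimator may be set to zero if its denominator vanishes.

\begin{thm}\label{t:grid}
Under Assumptions~\ref{a:mult}, \ref{a:pop} and~\ref{a:grid}, there is a nonrandom $\beta\in[a_-/a_+,\,a_+/a_-]$ such that
\[
\widehat N_{\rm grid}/N=\beta+O_p\{(\log K)^CK^{-1/2}\}.
\]
In particular, $\beta=1$ when all animals have the same grid exposure.
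\end{thm}

The theorem depends on the traps closing. Call a removal survey \emph{multi-catch} if its traps stay open throughout.

\begin{prop}\label{p:multi}
Consider a multi-catch removal survey in which $h_{i\bullet}=a>0$ for every animal. A random subpopulation that contains each animal independently with probability $1/2$, surveyed under $\Lambda$, gives the same law of the data as the whole population surveyed under
\[
\widetilde\Lambda=-a^{-1}\log\{(1+e^{-a\Lambda})/2\}.
\]
Consequently, with multi-catch traps no estimator of $N$ is uniformly consistent in relative error under Assumptions~\ref{a:pop} and~\ref{a:grid}, even when $a_-=a_+$.
\end{prop}

\noindent Trap saturation is usually counted as a loss of information. In this design it is what makes abundance estimable. The proposition also shows that some overlap is needed, since closure has no effect when $Q=0$.

\subsection{Lower bounds}

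The following bounds apply to every estimator, including those that use exact times from all occasions.

\begin{prop}\label{p:lower}
(i) In the setting of Theorem~\ref{t:random}(ii), and in that of Theorem~\ref{t:grid} with $a_-=a_+$, every estimator has relative error at least $cK^{-1/2}$ with probability at least $1/3$ for some allowed population and $\lambda$.

(ii) In the setting of Theorem~\ref{t:random}(iii), for each $\varepsilon>0$, the worst-case probability of a relative error exceeding $K^{-\varepsilon}$ is at least $1/2-o(1)$ for every estimator.
\end{prop}

\noindent Thus the two nearly parametric rates are optimal up to logarithms. Part (ii) is a quantitative form of the difficulty that heterogeneity also causes when animals are marked \citep{link}.

\section{Example: half-normal hazards}\label{s:ex}

Let $h_i(x)=\lambda_0\exp\{-\|x-s_i\|^2/(2\sigma^2)\}$, with $\sigma$ in units of station spacing. The overlap condition then follows from $N\ge L^2/A$, after enlarging $A$. Indeed, dividing $\cS$ into large blocks of fixed size shows that order $L^2$ animals have another animal within a bounded distance. By Poisson summation,
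\[
\sum_{n\in\mathbb Z}e^{-(n-t)^2/(2\sigma^2)}=\sqrt{2\pi}\,\sigma\Bigl\{1+2\sum_{n\ge1}e^{-2\pi^2\sigma^2n^2}\cos(2\pi nt)\Bigr\}.
\]
Put $\xi=2\sum_{n\ge1}e^{-2\pi^2\sigma^2n^2}$. If $\xi<1$, we may take $a_+/a_-=\{(1+\xi)/(1-\xi)\}^2$ wherever the centers lie.

The resulting bound on $|\beta-1|$ is about $6\%$ at $\sigma=1/2$. It is below $3\times10^{-8}$ at $\sigma=1$, the value in the simulations of \citet{baer}. At their possum estimate of $37.88$\,m with $30$\,m spacing, it is below $10^{-12}$. For a large paired grid at these last two spacings, the asymptotic bias is negligible.

\section{Discussion}\label{s:disc}

Concerning identification, Theorem~\ref{t:id} answers the question of \citet{baer} for Poisson populations with factorizing hazards. Single-catch removal data determine the whole detection function over the distances in the habitat, and so they determine the scale of movement.

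Concerning estimation, Theorems~\ref{t:random} and~\ref{t:grid} require no probability model for the activity centers. They use one occasion, during which no animal is released. They therefore apply also to live trapping, whatever the behavioral response to capture.

There are real restrictions. The time effect must be common to all animals and traps, and traps may interact only through removal and closure. The error bounds are asymptotic and contain large powers of $\log K$. We have run no simulations and do not claim that these estimators are useful on a small array. Efficient estimators and confidence intervals remain to be developed. We also do not know whether Theorem~\ref{t:grid} has an analogue with one trap per station.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{t:id}}

We use the following fact about Pexider's equation. If continuous functions satisfy $\psi_0(x+y)=\psi_1(x)+\psi_2(y)$ near a point $(x,y)$, then they are locally affine there with a common slope. Indeed, $\psi_1(x+\epsilon)-\psi_1(x)=\psi_2(y+\epsilon)-\psi_2(y)$ does not depend on $x$ or $y$, so it is a continuous, locally additive function of $\epsilon$.

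\emph{The compensator.} Let $U_k(t)$ be the integral of $\lambda$ over the part of $(0,t]$ during which trap $k$ is open. Put $\Phi(u)=\int(1-e^{-h\cdot u})\,\nu(\d h)$. Given the hazard vectors $h_i$, Jacod's formula \citep{abgk} gives the density of an admissible history $(t_q,k_q)_{q\le n}$ as
\[
\sum_{i_1,\dots,i_n\text{ distinct}}\ \prod_q\lambda(t_q)h_{i_qk_q}e^{-h_{i_q}\cdot U(t_q)}\prod_{i\notin\{i_1,\dots,i_n\}}e^{-h_i\cdot U(\tau)}.
\]
By the Mecke formula and the Poisson Laplace functional, its expectation is
\[
e^{-\Phi\{U(\tau)\}}\prod_q\lambda(t_q)\,\partial_{k_q}\Phi\{U(t_q)\},
\]
as in Corollary 1 of \citet{baer}. This is the likelihood of a counting process in which an open trap $k$ has intensity $\lambda(t)\partial_k\Phi\{U(t)\}$. The total count therefore has compensator $\Phi\{U(t)\}$.

Suppose that a second model, marked by tildes, gives the same law. Compensators are determined by the law, so almost surely
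\begin{equation}\label{e:comp}
\Phi\{U(t)\}=\widetilde\Phi\{\widetilde U(t)\},\qquad 0\le t\le\tau.
\end{equation}
Admissible histories have positive density, and both sides are continuous in the capture times within occasions. Hence \eqref{e:comp} holds for every admissible history.

\emph{Part (i).} Consider histories in which trap 1 captures at a time $t_m$ in each occasion $m$ and no other trap captures. Put $y_m=\Lambda(t_m)-\Lambda(\tau_{m-1})$ and $\psi_m(y_m)=\widetilde\Lambda(t_m)-\widetilde\Lambda(\tau_{m-1})$. At $t=\tau$, equation \eqref{e:comp} reads
\[
\Phi\Bigl(\sum_my_m,1,\dots,1\Bigr)=\widetilde\Phi\Bigl(\sum_m\psi_m(y_m),1,\dots,1\Bigr).
\]
Both functions are continuous and strictly increasing in their first argument. So $\sum_m\psi_m(y_m)$ is a continuous function of $\sum_my_m$. Since $M\ge2$, the $\psi_m$ are affine with a common slope, and they vanish at zero. Thus $\widetilde\Lambda$ is a multiple of $\Lambda$, and the normalization gives $\widetilde\Lambda=\Lambda$.

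Next let every trap capture during the first occasion. Then \eqref{e:comp} at $\tau_1$ gives $\Phi=\widetilde\Phi$ on $(0,\Lambda(\tau_1))^K$, and hence everywhere by analyticity. Letting all coordinates tend to infinity shows that $\nu$ and $\widetilde\nu$ have the same mass. Their Laplace transforms then agree, so $\nu=\widetilde\nu$.

\emph{Part (ii).} Write $d_k(s)=\|s-x_k\|$ and $H(s)=(g\{d_k(s)\})_k$. The map $H$ is continuous, and it is injective because the traps are not all collinear. The support of $\nu$ is the image under $H$ of the closure of $\cE$. Therefore $T=\widetilde H^{-1}\circ H$ is a homeomorphism between the closed habitats, and
\[
d_k(Ts)=\phi\{d_k(s)\},\qquad \phi=\widetilde g^{-1}\circ g.
\]
The largest first coordinate on the support is both $g(0)$ and $\widetilde g(0)$, so $\phi(0)=0$.

Label the traps so that $x_2=(1-p)x_1+px_3$ with $0<p<1$, and $x_4$ is off this line. Every point of the plane satisfies $d_2^2=(1-p)d_1^2+pd_3^2-\delta$, where $\delta=p(1-p)\|x_1-x_3\|^2>0$. Apply this at $s$ and at $Ts$. With $\psi(y)=\phi(\sqrt y)^2$ and $y_k=d_k(s)^2$,
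\begin{equation}\label{e:stewart}
\psi\{(1-p)y_1+py_3-\delta\}=(1-p)\psi(y_1)+p\psi(y_3)-\delta.
\end{equation}
Near any $s\in\cE$ off the line, $(y_1,y_3)$ fills an open set. So $\psi$ is affine near each of $y_1,y_2,y_3$. Because $\cE$ is open, connected and contains the traps, every value in $(0,\sup_\cE d_k^2)$ is attained at such an $s$, for $k\le3$. Hence $\psi$ is affine on the union of these intervals. Now $\psi(0)=0$ makes it linear, and \eqref{e:stewart} forces slope one.

It follows that $Ts$ is either $s$ or its reflection in the line. Off the line, continuity makes this choice locally constant. In a small disc centered on the line, injectivity forces the same choice on both halves. By connectedness $T$ is the identity on all of $\cE$ or the reflection on all of $\cE$. Since $d_4(Tx_4)=\phi(0)=0$, it is the identity. Thus $g=\widetilde g$ at all the stated distances, and injectivity of $H$ gives $D=\widetilde D$ almost everywhere. \qed

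\subsection{Proof of Lemma~\ref{l:rank}}

Replacing $(h,\Lambda)$ by $(h/B,B\Lambda)$, we may assume that $B=1$. Then $\rho\le1$ and $d/b\ge50$. View animals and traps as vertices of a complete bipartite graph. Give each edge $e=\{i,k\}$ an independent exponential clock of rate $h_e=h_{ik}$. An edge makes a capture if both its ends are free when its clock rings. This constructs the first occasion. Step 1 below is the standard expansion for sequential adsorption \citep{evans}. Step 3 combines familiar arguments for greedy matching \citep{birnbaum,nguyen}.

\emph{Step 1: series.} The set $\eta$ of free vertices is a finite Markov chain, started from the full set $\eta_0$. Let $\chi_S(\eta)=I\{S\subset\eta\}$. The generator satisfies
\[
\cL\chi_S=-\sum_{e:\,e\cap S\ne\emptyset}h_e\,\chi_{S\cup e}.
\]
The coefficients sum to at most $|S|$ in absolute value, and each edge adds at most one vertex. So $\cL^p\chi_S$ is a combination of indicators of sets of size at most $|S|+p$, with absolute coefficients summing to at most $|S|(|S|+1)\cdots(|S|+p-1)$.

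Call an edge sequence \emph{connected} if each edge after the first meets an earlier one. Repeated edges are allowed. Since $f_k(u)=\sum_ih_{ik}(e^{u\cL}\chi_{\{i,k\}})(\eta_0)$,
\begin{equation}\label{e:series}
[u^p]f_k=\frac{(-1)^p}{p!}\sum_{\substack{(e_0,\dots,e_p)\text{ connected}\\ k\in e_0}}\ \prod_{q=0}^ph_{e_q},
\qquad |[u^p]f_k|\le(p+1)h_{\bullet k}.
\end{equation}
Define $(\mathcal D_{ij}\varphi)(\eta)=\chi_{\{i,j\}}(\eta)\varphi(\eta\setminus\{i,j\})$. This operator sends $\chi_S$ to $\chi_{S\cup\{i,j\}}$ if $S$ avoids $i$ and $j$, and to zero otherwise. By the Markov property,
\begin{equation}\label{e:pair}
p_{jk}(u,v)=\sum_{i\ne i'}h_{ij}h_{i'k}\,\bigl(e^{u\cL}\mathcal D_{ij}e^{v\cL}\chi_{\{i',k\}}\bigr)(\eta_0).
\end{equation}
Both $f_k$ and $p_{jk}$ are entire. For complex $|u|,|v|\le1/4$,
\[
|p_{jk}(u,v)|\le\sum_{q\ge0}(q+1)|v|^q(1-|u|)^{-q-4}\le8.
\]

\emph{Step 2: bias.} By \eqref{e:series}, $|F'(u)-\rho|\le\rho\{(1-|u|)^{-2}-1\}\le\rho/3$ for $|u|\le1/8$. By Rouch\'e's theorem, $G$ is analytic and satisfies
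\begin{equation}\label{e:G}
|G(x)|\le1/8,\qquad |G'(x)|\le3/(2\rho)\qquad\text{for }|x|<\rho/12.
\end{equation}
Since $4b<\rho/12$, the functions $f^z$ and $p^\omega$ are analytic and bounded by $\Delta/b^2$ for $|x|,|y|\le2b$. By Cauchy's estimates, truncating their series to degree below $d$ in each variable causes an error of at most $C\Delta b^{-2}2^{-d}\le C\Delta b^{-2}/K$ on $[0,b]$ and $[0,b]^2$.

For a polynomial $P$ of degree below $d$, the relations $\int_0^1P_sP_t=I\{s=t\}/(2s+1)$ give
\[
\int_0^bw_nP=b^{-n}\sum_{q=0}^n[y^q]\{(1-y)P(by)\}=[x^n]P.
\]
On $[0,1]$ we have $|P_s|\le1$ and $|P_s'|\le s(s+1)$. Also $|[y^q]P_s|\le(2d^2)^q$ for $s\le d$, and $w_n(b)=0$. So the supremum and Lipschitz constant of $w_n$ on $[0,\infty)$ are at most $(d/b)^{C(n+1)}$.

Put $u_0=\min\{1/8,\Lambda(\tau_1)\}$, so that $F(u_0)\ge2\rho u_0/3\ge3b$. Let $X_k=F(T_k)\wedge2b$, which is determined by the process up to $u_0$. Write $S$ for either statistic, and $S^*$ for the same statistic with $X_k$ in place of $R_k$. Write $W$ for a bound of the form $\Delta(d/b)^{C(n+n'+1)}$, with $n'=0$ for the single-trap statistic. The mean of $S^*$ is $\int w_nf^z$ or $\iint w_n(x)w_{n'}(y)p^\omega(x,y)$. It therefore differs from the desired coefficient by at most $W/K$.

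\emph{Step 3: variance.} Run the process with and without animal $i$, on the same clocks. The two sets of free vertices always differ in one vertex, which is initially $i$. Indeed, an edge can act differently in the two runs only if it joins this vertex to a vertex that is free in both. When that happens, the first vertex becomes unavailable in both runs and the discrepancy passes to the second.

The discrepancy thus follows a self-avoiding path with increasing clock times. Let $\ell_i$ be the number of its edges by time $u_0$. Only traps on the path can have different closing times, and there are at most $\ell_i$ of them up to $u_0$. A given path with $q\ge1$ edges has increasing times below $u_0\le1$ with probability at most $\prod h_e/q!$. Summing over paths,
\[
\Pr(\ell_i\ge q)\le h_{i\bullet}/q!,\qquad\text{so}\qquad \sum_i\E\ell_i^2\le C\sum_ih_{i\bullet}\le CK.
\]

The Efron--Stein inequality states that a function $Z$ of independent variables satisfies $\mathrm{Var}\,Z\le\sum_i\E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$th variable \citep[Theorem 3.1]{blm}. Take the variables to be the animals' clock vectors. Deleting animal $i$, with $F$ held fixed, changes $S^*$ by at most $W\ell_i/K$. Hence $\mathrm{Var}\,S^*\le CW^2/K$.

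\emph{Step 4: ranks.} Let $\widehat F(u)=K^{-1}\sum_kI\{T_k\le u\}$ and $\epsilon=\sup_{u\le u_0}|\widehat F(u)-F(u)|$. For $s=0,\dots,d$, cut $[0,u_0]$ into $2^s$ intervals $J$ of equal $F$-mass. Deleting animal $i$ changes the interval counts by at most $2\ell_i$ in total. By Efron--Stein, $\sum_J\mathrm{Var}\,\widehat F(J)\le C/K$ at each level, and this also bounds $\E\max_J|\widehat F(J)-F(J)|^2$. An interval from zero to a finest cut point is a union of at most one interval per level. Monotonicity then gives
\[
\|\epsilon\|_2\le C(d+1)K^{-1/2}+2^{-d}.
\]

We claim that $|R_k\wedge2b-X_k|\le2\epsilon$ for all $k$. This is immediate if $\epsilon>b$. It also holds if $T_k\le u_0$, since then $R_k=\widehat F(T_k)$. In the remaining case $R_k\ge\widehat F(u_0)\ge2b$, and both terms equal $2b$.

The pair kernel $w_n(x\wedge x')w_{n'}(|x-x'|)$ is symmetric and Lipschitz, and it vanishes when $x\vee x'\ge2b$. The single-trap kernel is Lipschitz and vanishes beyond $b$. Hence $|S-S^*|\le W\epsilon$. Adding the three errors proves the lemma. \qed

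\subsection{Proof of Theorem~\ref{t:random}}

Let $\delta_i$ be the distance from $s_i$ to the boundary of $\cS$. Assumption~\ref{a:pop} gives
\begin{equation}\label{e:edge}
\sup_x\sum_ih_i(x)\le C,\qquad \int_{\|x-s_i\|\ge t}h_i\le Ce^{-t/(2A)},\qquad \sum_ie^{-\delta_i/(2A)}\le CL.
\end{equation}
Also $e^{-r/(4A)}\le1/K$ for large $K$. Put $\rho_0=K^{-1}\sum_{s_i\in\cS}a_i$. Since $1/A\le a_i\le7A^3$, we have $A^{-2}\le\rho_0\le7A^4$. The variable $\rho$ is an average of $K$ independent bounded terms, with mean $\rho_0+O(1/L)$ by \eqref{e:edge}. Thus $\|\rho-\rho_0\|_2\le CK^{-1/2}$.

Let $V$ be one plus the largest number of traps in a cell. Each cell count is binomial with mean one, so $\E e^V\le e^eK$. Consequently $\|V\|_q\le\log K+Cq$ for $q\ge1$. All $h_{i\bullet}$ and $h_{\bullet k}$ are at most $B=CV$, and $|z_k^{(n)}|\le(Cr^2V)^n$. These bounds still hold after one trap is moved.

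By Markov's and Hoeffding's inequalities, the event $\mathcal G=\{V\le3\log K,\ \rho\ge\rho_0/2\}$ has probability at least $1-CK^{-2}$. On $\mathcal G$, Lemma~\ref{l:rank} applies conditionally on the layout, with error at most $(\log K)^{Cn}K^{-1/2}$. It remains to evaluate its target, which for $z=z^{(n)}$ is
\begin{equation}\label{e:target}
[x^n]f^z=\rho^{-n-1}Z_n+\sum_{p<n}Z_p\,[x^n](G^pG'),\qquad Z_p=\frac1K\sum_kz_k^{(n)}[u^p]f_k.
\end{equation}
Undoing the scaling in \eqref{e:G} and using Cauchy's estimates gives $|[x^n](G^pG')|\le(\log K)^{Cn}$ on $\mathcal G$.

\emph{Mean of $Z_p$.} Expand $z_k^{(n)}$ and use the equality in \eqref{e:series}. If some trap $l_q$ does not occur in the edge sequence, integrating over its position gives zero. A sequence $(e_0,\dots,e_p)$ contains at most $p$ traps besides $k$. Hence $\E Z_p=0$ for $p<n$.

For $p=n$, a term survives only if every edge after $e_0$ adds a new trap. All edges then meet the same animal. The $n!$ orders of these traps cancel the factorial in \eqref{e:series}, and so
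\[
\E Z_n=\frac{(-1)^n}K\prod_{q=1}^n\Bigl(1-\frac qK\Bigr)\sum_i\int_\cS h_i(x)J_i(x)^n\,\d x,
\]
where $J_i(x)=\int_\cS[I\{\|y-x\|\le r\}-\pi(x)]\,h_i(y)\,\d y$. Always $|J_i|\le a_i$. If $s_i\in\cS$ and $\|x-s_i\|\le r/2$, then \eqref{e:edge} gives
\[
|J_i(x)-a_i|\le C\{e^{-\delta_i/(2A)}+r^2/K\}.
\]
For such an animal, the integral of $h_i$ over points outside $\cS$ or farther than $r/2$ from $s_i$ obeys the same bound. An animal centered outside $\cS$ contributes at most $C^ne^{-\delta_i/(2A)}$ to the sum. Therefore
\[
\E Z_n=\frac{(-1)^n}K\sum_{s_i\in\cS}a_i^{n+1}+O(C^nK^{-1/2}).
\]

\emph{Variance of $Z_p$.} Move one trap $l$ to an independent position. This changes at most $Cr^2V$ of the weights $z_k^{(n)}$, and each multiplies a coefficient of size at most $(p+1)B^{p+1}$.

In \eqref{e:series}, only sequences containing $l$ change. Each can be reordered into a connected sequence whose first edge contains $l$. Sequences of that kind have total weight at most $(p+1)!\,B^{p+1}$, and each has at most $(p+1)!$ reorderings. So the changes in $[u^p]f_k$, summed in absolute value over $k$, are at most $2\{(p+1)!\}^2B^{p+1}$.

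For $p\le n$, the move therefore changes $KZ_p$ by at most $(Cnr^2V)^{Cn}$. Efron--Stein, the moment bound for $V$ and $n\le\log K$ give
\[
\|Z_p-\E Z_p\|_2\le(\log K)^{Cn}K^{-1/2}.
\]

\emph{Conclusion.} Substitute these bounds into \eqref{e:target} and replace $\rho$ by $\rho_0$. This proves (i) for the part of the error on $\mathcal G$. The bounds on the weights and kernels give $\|\widehat\theta_n-\theta_n\|_4\le(\log K)^{Cn}$. By H\"older's inequality, the complement of $\mathcal G$ contributes at most this quantity times $(CK^{-2})^{1/4}$. This proves (i).

With equal catchabilities, $\theta_1=K/N\in[1/A,A]$, and (ii) follows.

For (iii), put $\alpha_i=a_i/\rho_0\in[1/\gamma,\gamma]$, so that $\theta_n=K^{-1}\sum_{s_i\in\cS}\alpha_i^{n+1}$. Replacing each $\widehat\theta_n$ by $\theta_n$ turns $\widehat N_m$ into
\[
\sum_{s_i\in\cS}\{1-(1-\alpha_i/\gamma)^m\},
\]
which is within $Ne^{-m/\gamma^2}$ of $N$. By (i), the replacement costs at most $K2^m(\log K)^{Cm}K^{-1/2}$ in $L^2$. Since $N\ge K/A$, the bound follows after enlarging $C$. For the last claim take $m=\lfloor\log K/(4C\log\log K)\rfloor$. \qed

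\subsection{Proofs of Lemma~\ref{l:kink} and Theorem~\ref{t:grid}}

Put $c_{ij}=h_{i\bullet}+h_{\bullet j}-h_{ij}$, the total rate of edges meeting $\{i,j\}$. To first order, \eqref{e:pair} gives
\[
p_{jk}(u,v)=\sum_{i\ne i'}h_{ij}h_{i'k}\bigl\{1-u(c_{ij}+c_{i'k}-h_{ik}-h_{i'j})-v(c_{i'k}-h_{ik}-h_{i'j})\bigr\}+\cdots.
\]
The factor multiplying $u$ is the total rate of edges meeting $\{i,i',j,k\}$. The factor multiplying $v$ is that of edges meeting $\{i',k\}$ after $i$ and $j$ are deleted. Hence
\[
\bigl(\partial_v-\tfrac12\partial_u\bigr)p_{jk}(0,0)=\frac12\sum_{i\ne i'}h_{ij}h_{i'k}\,(c_{ij}-c_{i'k}+h_{ik}+h_{i'j}).
\]
Sum against $\omega_{jk}$ and exchange $(i,j)$ with $(i',k)$. The $c$ terms cancel, and the other two terms have equal sums.

To first order, $G(x)=x/\rho$ and $G(x+y)-G(x)=y/\rho$. Also
\[
G'(x)G'(x+y)=\rho^{-2}\{1+\rho\,G''(0)(2x+y)\}+\cdots.
\]
The operator $\partial_y-\tfrac12\partial_x$ annihilates $2x+y$. This proves Lemma~\ref{l:kink}. \qed

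\medskip
For the theorem, the two traps at a station have equal hazards, so $p^{\omega^0}(0,0)=Q/(K\rho^2)$. The extra weight on the partner of trap $j$ supplies the missing term $k=j$. Thus
\[
\bigl(\partial_y-\tfrac12\partial_x\bigr)p^{\omega^1}(0,0)=\frac\kappa{K\rho^3},\qquad
\kappa=\sum_j\sum_{i\ne i'}h_{ij}h_{i'j}\sum_{k:\,\|x_k-x_j\|\le r}h_{i'k}.
\]

The bounds \eqref{e:edge} hold with grid sums in place of integrals. Replace the innermost sum in $\kappa$ by $\bar a_{i'}$. Since $h_{\bullet j}\le C$, an animal $i'$ centered in $\cS$ contributes an error of at most $C\{e^{-\delta_{i'}/(2A)}+e^{-r/(4A)}\}$. An animal centered outside contributes at most $Ce^{-\delta_{i'}/(2A)}$. The total error is $O(L)$. So, for a weighted mean $\bar a\in[a_-,a_+]$ of the exposures,
\[
\kappa=\bar aQ+O(L),\qquad\text{and likewise}\qquad K\rho=\sum_{s_i\in\cS}\bar a_i+O(L).
\]

It follows that $\rho$, $Q/K$ and $\kappa/K$ lie between $c$ and $C$. Lemma~\ref{l:rank} applies with $B=C$ and $\Delta=Cr^2$, and gives
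\[
\widehat N_{\rm grid}=\frac{K\rho\,Q}\kappa\bigl[1+O_p\{(\log K)^CK^{-1/2}\}\bigr].
\]
This proves Theorem~\ref{t:grid} with $\beta=\sum_{s_i\in\cS}\bar a_i/(N\bar a)$. \qed

\subsection{Proofs of Propositions~\ref{p:multi} and~\ref{p:lower}}

In the examples below, $\Lambda(\tau)=1$ and $\Lambda(\tau_1)\ge1/2$. Each animal is centered at the middle of a cell of $\cS$, and its hazard surface is a multiple of the indicator of that cell. Different cells then evolve independently, given the population and the layout.

\emph{Proposition~\ref{p:multi}.} With multi-catch traps the animals act independently. In both models, animal $i$ appears in the data at trap $k$ by time $t$ with probability
\[
\frac{h_{ik}}a\cdot\frac{1-e^{-a\Lambda(t)}}2=\frac{h_{ik}}a\{1-e^{-a\widetilde\Lambda(t)}\}.
\]
So the laws agree. Now take eight animals of unit hazard in each cell, so that $a=2$ and $\widetilde\Lambda(\tau_1)\ge1/8$. This population satisfies Assumptions~\ref{a:pop} and~\ref{a:grid}. Its random subpopulation does too, with probability tending to one. The ratio of their abundances tends to two, which rules out uniform consistency. \qed

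\medskip
\emph{Proposition~\ref{p:lower}(i).} Independently give each cell two or three animals of unit hazard, with equal probabilities. In either design, at least two thirds of the cells have at most two traps. Each of these has no capture with probability at least $e^{-6}$. So, with probability tending to one, at least $cK$ of them have no capture.

In each such cell, the posterior odds of three animals against two lie in $[e^{-2},1]$. Given the data and the counts in the other cells, $N$ is therefore a constant plus a sum of independent Bernoulli variables with total variance at least $cK$. By the Berry--Esseen theorem, for small $c'$ and large $K$ every interval of length $c'\sqrt K$ has conditional probability at most $1/2$. Averaging over the prior proves the claim. \qed

\medskip
\emph{Proposition~\ref{p:lower}(ii).} We use moment matching \citep[cf.][]{wuyang}. We may assume that $\varepsilon<1/2$. Put $m=\lceil(\varepsilon/3)\log K\rceil$ and $t_j=1+j/m$, and define the signed measure
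\[
\zeta=2^{-m}\sum_{j=0}^m(-1)^j\binom mj\,t_j^{-1}\delta_{t_j},
\]
where $\delta_t$ here denotes a point mass. Its total variation is at most one, and its moments of orders $1,\dots,m$ vanish. Its total mass is
\[
2^{-m}\,m!\,m^{-m}\Big/\prod_jt_j\ \ge\ (4e)^{-m}.
\]

Form two priors from the subprobability measures $\nu_\pm=(\delta_1+\zeta^\pm)/2$. Independently, each cell receives one animal with catchability in $\d a$ with probability $\nu_\pm(\d a)$, and is otherwise empty. Both priors satisfy the assumptions with probability tending to one. Under them, $N/K$ lies within $O_p(K^{-1/2})$ of two values that differ by at least $(4e)^{-m}/2\ge cK^{-0.8\varepsilon}$.

In a cell with $n$ traps, the capture time has subdensity $\int nae^{-nau}\,\nu_\pm(\d a)$ for $0\le u\le1$, and the capturing trap is uniform. By Taylor's theorem and the matched moments, the two laws for that cell are within $(2n)^{m+1}/m!$ in total variation. Now
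\[
n^{m+1}\le(m+1)!\,(\log m)^{-m-1}m^n,
\]
and $\E\,m^n\le e^m$ for a binomial count $n$ with mean one. Summing over cells, the total variation distance between the two laws of all the data is at most
\[
K(m+1)(2e/\log m)^{m+1}\longrightarrow0.
\]
No test can therefore separate the priors with summed error probabilities below $1-o(1)$. An estimate with relative error at most $K^{-\varepsilon}$ would separate them, which proves the claim. \qed

\begin{thebibliography}{99}
\bibitem[Abbring and van den Berg(2003)]{abbring} Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica}, 71:1491--1517.
\bibitem[Andersen et al.(1993)]{abgk} Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Anderson et al.(1983)]{anderson} Anderson, D. R., Burnham, K. P., White, G. C., and Otis, D. L. (1983). Density estimation of small-mammal populations using a trapping web and distance sampling methods. \emph{Ecology}, 64:674--680.
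\bibitem[Baer et al.(2026)]{baer} Baer, B. R., Borchers, D. L., and Distiller, G. (2026). Capture history analysis for spatial wildlife surveys with detection times. arXiv:2607.28455.
\bibitem[Birnbaum and Mathieu(2008)]{birnbaum} Birnbaum, B. and Mathieu, C. (2008). On-line bipartite matching made simple. \emph{SIGACT News}, 39(1):80--87.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Chandler and Royle(2013)]{chandler} Chandler, R. B. and Royle, J. A. (2013). Spatially explicit models for inference about density in unmarked or partially marked populations. \emph{Annals of Applied Statistics}, 7:936--954.
\bibitem[Eberhardt(1982)]{eberhardt} Eberhardt, L. L. (1982). Calibrating an index by using removal data. \emph{Journal of Wildlife Management}, 46:734--740.
\bibitem[Efford et al.(2009)]{efford} Efford, M. G., Borchers, D. L., and Byrom, A. E. (2009). Density estimation by spatially explicit capture--recapture: likelihood-based methods. In \emph{Modeling Demographic Processes in Marked Populations}, pages 255--269. Springer.
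\bibitem[Evans(1993)]{evans} Evans, J. W. (1993). Random and cooperative sequential adsorption. \emph{Reviews of Modern Physics}, 65:1281--1329.
\bibitem[Good et al.(1979)]{good} Good, I. J., Lewis, B. C., Gaskins, R. A., and Howell, L. W. (1979). Population estimation by the removal method assuming proportional trapping. \emph{Biometrika}, 66:485--494.
\bibitem[Honor\'e(1993)]{honore} Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies}, 60:241--246.
\bibitem[Hu et al.(2022)]{hu} Hu, Y., Li, S., and Wager, S. (2022). Average direct and indirect causal effects under interference. \emph{Biometrika}, 109:1165--1172.
\bibitem[Huynh(2026)]{huynh} Huynh, H. D. (2026). Nonparametric abundance estimation from replicated first-detection times. arXiv:2612.21751.
\bibitem[Link(2003)]{link} Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics}, 59:1123--1130.
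\bibitem[Liu and Yip(2003)]{liuyip} Liu, L. and Yip, P. S. F. (2003). Estimating population size in proportional trapping-removal models. \emph{Statistica Sinica}, 13:243--254.
\bibitem[Nguyen and Onak(2008)]{nguyen} Nguyen, H. N. and Onak, K. (2008). Constant-time approximation algorithms via local improvements. In \emph{Proceedings of FOCS 2008}, pages 327--336.
\bibitem[Otis et al.(1978)]{otis} Otis, D. L., Burnham, K. P., White, G. C., and Anderson, D. R. (1978). Statistical inference from capture data on closed animal populations. \emph{Wildlife Monographs}, 62:3--135.
\bibitem[Wu and Yang(2019)]{wuyang} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47:857--883.
\bibitem[Zippin(1958)]{zippin} Zippin, C. (1958). The removal method of population estimation. \emph{Journal of Wildlife Management}, 22:82--90.
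\end{thebibliography}

\end{document}
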